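\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Near-Optimal Regret for Uncoordinated Spectrum Access with Adversarial Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uncoordinated spectrum access is studied as an adversarial multi-armed bandit (MAB) problem with $K$ users, $M\geq K$ channels and horizon $T\geq M^8$. The users can detect collisions, but they have no identities, no shared randomness and no knowledge of $K$. For user-independent rewards, an algorithm with system-wide regret $O(\sqrt{KMT\ln(eM/K)})$ is given. This improves the best known bound by more than a factor of $K$, and for $K\leq M/2$ it is within a factor $O(\sqrt{\ln(eM/K)})$ of the lower bound for a central controller. For user-dependent rewards, the $O(T^{3/4})$ bound of Bande and Veeravalli, whose constant is exponential in $K$, is improved to $O(K\sqrt{MT\ln M}+K^2\sqrt{MT})$, measured against the best assignment of users to channels. The dependence on $T$ is optimal. When $\ln T\geq K^2$, the regret of the same algorithm is within a factor $O(\ln M)$ of the lower bound $\Omega(K\sqrt{MT})$. Both algorithms update their schedule only between long blocks, and recover the resulting loss through a win-stay, lose-shift test at one random time in each block.
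\end{abstract}

\section{Introduction}

Radios that share a band without a controller must find good channels while staying out of each other's way. Channel quality can change unpredictably, and it can differ between radios. The adversarial multi-user MAB models this situation: $K$ users repeatedly choose among $M$ channels with arbitrary rewards, and users who collide receive nothing. Over $T$ rounds, a central controller can achieve regret $O(\sqrt{KMT})$ if all users see the same rewards, and $O(K\sqrt{MT})$ if they do not \cite{abl}. We ask how closely uncoordinated users can approach these rates.

Bande and Veeravalli \cite{bv} introduced the problem with user-dependent rewards, collision detection and an unknown number of users. Their regret bound is $O(T^{3/4})$, with a constant that contains the factor $M^K$. The subsequent adversarial results that we know of assume user-independent rewards. The algorithm in \cite{alk} lets one user instruct the others through collisions, and has regret $\tilde O(K^{4/3}M^{2/3}T^{2/3})$. The algorithm in \cite{blps} achieves $O(M^2\sqrt{T\ln M\ln T})$, but only for two users. The closest result to ours is that of Gan \cite{gan}, who obtains $O(K^{3/2}\sqrt{MT}\ln^2(KMT))$ for any number of users. That algorithm does not need collision detection, but its bound is also the best one known when collisions can be detected. It exceeds the centralized rate by a factor $K\ln^2(KMT)$. User-dependent rewards have otherwise been studied mainly in stochastic models; see the survey \cite{survey}.

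We work in the model of \cite{bv}, with an oblivious adversary, a fixed set of users and $T\geq M^8$. We first consider user-independent rewards and obtain regret $O(\sqrt{KMT\ln(eM/K)})$. Thus, with collision detection, both the extra factor of $K$ and the logarithms of $T$ in \cite{gan} can be removed. The new bound is optimal up to a constant when $M/K$ is bounded and at least two.

We then consider user-dependent rewards and obtain regret $O(K\sqrt{MT\ln M}+K^2\sqrt{MT})$. We know of no earlier $\sqrt T$ bound in this setting. For horizons with $\ln T\geq K^2$, the regret is $O(K\sqrt{MT\ln M\ln(eK)})$, so the powers of $K$, $M$ and $T$ are all optimal. For shorter horizons a gap of up to a factor $K$ remains, apart from logarithms. We also show that sub-linear regret is impossible in this setting without collision detection.

The main difficulty is that a common schedule is expensive to change. A learner that updates only at $J$ predetermined times has regret $\Omega(T/\sqrt J)$ \cite{batched}, and paying for each update then leads to $T^{2/3}$. The algorithms in \cite{blps,gan} avoid this by following a continually updated learner with rare switches, while a single user explores. We instead freeze the schedule for a whole block and let all users explore at once. The loss from freezing is bounded by a quadratic form in the total rewards of the block. Our main observation is that one application of the win-stay, lose-shift rule \cite{robbins}, at a uniformly random time, \emph{gains} such a quadratic form. With a suitable learning rate, the gain covers the loss.

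\section{System Model and Notation}\label{sec:model}

There are $M\geq2$ channels and $K\leq M$ users. Before play begins, an adversary who knows the algorithm fixes rewards $g^k_t(m)\in[0,1]$ for each user $k$, round $t$ and channel $m$. In round $t$, user $k$ selects a channel $a^k_t$ and learns whether another user selected it too. If so, it receives zero. Otherwise it receives and observes $g^k_t(a^k_t)$. All users run the same algorithm with independent private randomness. They share a clock and a numbering of the channels. They know $M$ and, until Section \ref{sec:unknown}, the horizon $T$. They do not know $K$.

An \emph{assignment} is an injective map $\pi:[K]\to[M]$. The expected system-wide regret is
\[
\E[R(T)]=\max_\pi\sum_{t=1}^T\sum_{k=1}^K g^k_t(\pi(k))-\E\sum_{t=1}^T\sum_{k=1}^K g^k_t(a^k_t)\mathbf 1\{a^l_t\neq a^k_t\text{ for all }l\neq k\}.
\]

Throughout, $O(\cdot)$ hides only absolute constants, and the upper bounds assume $T\geq M^8$. The regret never exceeds $KT$, and all our bounds are at least of order $K\sqrt T$. We may therefore assume that $T$ exceeds any given absolute constant. Since $e^z\leq1+z+z^2$ for $z\leq1$, every bounded random variable $X\leq1$ satisfies
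\begin{equation}\label{eq:mgf}
\ln\E[e^X]\leq\E[X]+\E[X^2].
\end{equation}

\subsection{User-independent setting}
Here $g^k_t(m)=g_t(m)$ for all $k$. We set $\I=[M]$ and associate with $\pi$ the set $\{\pi(k):k\in[K]\}\subseteq\I$.

\subsection{User-dependent setting}
Here the rewards are unrestricted. We set $\I=[K]\times[M]$ and $g_t(k,m)=g^k_t(m)$, and associate with $\pi$ the set $\{(k,\pi(k)):k\in[K]\}\subseteq\I$.

In both settings we also write $\pi$ for the associated set and for its indicator vector. The total reward of $\pi$ in round $t$ is then $\ip{\pi}{g_t}$, and the \emph{mean} of a random assignment is a vector in $[0,1]^\I$.

\section{Block Protocol}

This section develops the protocol common to both settings. We describe it in an \emph{assisted model}, in which the users know $K$, have distinct ranks $1,\dots,K$, and take all their random choices from a shared source. The rewards in this model are binary. Lemma \ref{lem:init} removes these assumptions.

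\subsection{Algorithm}

Time is divided into $J=\lceil T/n\rceil$ blocks of length $n$, where $T^{0.49}\leq n\leq T$. The last block is padded with zero rewards. Let $\theta_j\in[0,n]^\I$ be the sum of $g_t$ over block $j$. The users are divided into \emph{teams} of size $r$, where $r=1$ or $r=K$.

Each setting will specify, for every \emph{score} $Y\in\mathbb R^\I$, a vector $x(Y)\in(0,1]^\I$ and a random \emph{plan} for one block. A plan consists of:
\begin{itemize}
\item i.i.d.\ assignments $\pi_t$ with mean $x(Y)$, one for each round;
\item two assignments $A$ and $B$, each with mean $x(Y)$, such that $\{A(k),B(k)\}$ and $\{A(l),B(l)\}$ are disjoint whenever $k$ and $l$ are in different teams.
\end{itemize}
User $k$ must know its channels $\pi_t(k)$, the values of $A$ and $B$ on its team, and $A(1)$. User 1 must also know all of $A$.

Block $j$ uses the score $Y_j=G_j+U_j$. The cumulative estimate $G_j$ is defined in Algorithm \ref{alg:block}, starting from $G_1=G_2=0$. The rounding errors $U_j\in[-n,0]^\I$ will have a common law, with $U_j$ independent of $G_j$. Given $(G_j,U_j)$, the plan and the other draws of block $j$ use fresh, independent randomness.

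\begin{algorithm}[h]
\caption{Block $j$}\label{alg:block}
\begin{algorithmic}[1]
\State Label each round, independently and uniformly, as an \emph{estimation}, \emph{signaling} or \emph{test} round.
\State Draw a uniform round $\tau$ of the block. For each team, draw a fair coin and a uniform member, its \emph{tester}.
\State In an estimation round $t$, play $\pi_t$.
\State In a signaling round, play $A$, except when sending a message that prepares the plan of block $j+1$.
\State In test rounds, each team plays its part of $A$ or of $B$, as decided by its coin. If $\tau$ is a test round and the tester receives zero in it, the team changes to the other assignment for the remaining test rounds.
\State For $i\in\I$, let $z_j(i)$ count the estimation rounds with $i\in\pi_t$ and $g_t(i)=0$. With $x=x(Y_j)$, set
\[
\hat\theta_j(i)=n-3z_j(i)/x(i),\qquad G_{j+2}=G_j+\hat\theta_j.
\]
\end{algorithmic}
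\end{algorithm}

Odd and even blocks keep separate estimates, as in the standard reduction for delayed feedback \cite{wo}. This leaves all of block $j+1$ for turning the observations of block $j$ into the plan of block $j+2$. Every user can compute the first two plans by itself.

A tester announces its outcome during the $\lceil\log_2r\rceil$ test rounds after $\tau$. In each of them, informed team members are paired with uninformed ones according to a fixed doubling schedule. An informed member visits its partner's channel if and only if the outcome was zero, and everyone else stays in place. The team changes assignment after the announcement. An announcement that is unfinished at the end of the block is dropped.

Messages are also sent by deliberate collisions, as in \cite{sic,alk}. In a block, each user $k\geq2$ sends one self-delimiting binary message to user 1, and then user 1 sends one to each of them. Every message has its own $\lfloor n/(8K)\rfloor$ consecutive signaling rounds. It is cut into words of $h=\lceil0.1\log_2T\rceil$ bits, the last word being padded. A word occupies a window of $2^h$ signaling rounds, and the sender visits the receiver's channel only in the round whose position encodes the word. Thus one collision carries $h$ bits. If a message does not fit, the users continue arbitrarily.

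Given $Y_j$, the count $z_j(i)$ is a sum of independent Bernoulli variables with means $x(i)(1-g_t(i))/3$. Hence the error $\xi=\hat\theta_j-\theta_j$ satisfies, conditionally on $Y_j$,
\begin{equation}\label{eq:est}
\E[\xi(i)]=0,\qquad \xi(i)\leq n,\qquad \E[\xi(i)^2]\leq\frac{3n}{x(i)},\qquad \E|\hat\theta_j(i)|\leq2n.
\end{equation}

\subsection{Analysis}

\subsubsection{Regret during initialization}
The first lemma combines musical chairs \cite{mc} with Newman's reduction of shared randomness \cite{newman}, which serves the same purpose in \cite{blps,gan}.

\begin{lem}\label{lem:init}
Suppose that, for each $K\leq M$, some algorithm in the assisted model has expected regret at most $\rho_K$ on every binary reward sequence of length $T$. Then some algorithm in the model of Section \ref{sec:model} has expected regret at most $\rho_K+O(\sqrt{KMT})$ for every $K\leq M$.
\end{lem}

\begin{IEEEproof}
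For $\lceil M\ln(M^2T)\rceil$ rounds, each user picks uniform channels until it has a round without collision. It then owns that channel and stays there. Whatever the others pick, some channel is free, so each attempt succeeds with probability at least $1/M$. All users therefore own distinct channels, except with probability $K/(M^2T)\leq1/(KT)$. This exception adds at most one to the regret.

Next, one round is spent on each ordered pair $(a,b)$ of distinct channels. The owner of $a$, if there is one, visits $b$ and learns whether it is owned. Every user now knows the set of owned channels, which determines $K$ and the ranks. The ranks do not depend on the rewards, so we may condition on them and relabel the users.

Let $F(g,\omega)\in[0,KT]$ be the total reward of the assisted algorithm on the binary sequence $g$ when the shared randomness is $\omega$. Draw $N=K^3MT^3$ independent copies of $\omega$. By Hoeffding's inequality, the average of $F(g,\cdot)$ over the copies is below $\E[F(g,\omega)]-1$ with probability at most $e^{-2KMT}$. There are at most $2^{KMT}$ sequences $g$, so some list of $N$ values avoids this event for all of them. We make one such list, for each $K$, part of the algorithm. User 1 privately draws a uniform index into the list. It sends the $O(\ln T)$ bits of the index to each user in turn, by visiting that user's channel for each bit equal to one.

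These steps take $O(M^2+M\ln T)$ rounds. As $T\geq M^8$, they cost $O(\sqrt{KMT})$. The users then run the assisted algorithm on the remaining rounds, regarded as a sequence of length $T$ ending in zeros.

Finally, each user replaces an observed reward by a private Bernoulli variable with that mean. In any round, each coordinate of $\I$ is observed by at most one user. The play therefore has the same law as on a random binary sequence with independent entries of means $g_t(i)$. The actions in round $t$ are independent of the entries of round $t$. Hence the replacement preserves the expected reward of the users and of every fixed assignment.
\end{IEEEproof}

\subsubsection{Regret due to signaling}
In the \emph{ideal process}, plans are delivered for free, everyone plays $A$ in signaling rounds, and teams change assignment immediately after $\tau$. This process has no collisions. We regard the messages as functions of it.

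\begin{lem}\label{lem:signal}
Suppose that the messages of each block have expected total length at most $L$ bits. Suppose also that, with probability at least $1-1/(KT)$, every message has $O(KM\ln T)$ bits. Then the expected reward of Algorithm \ref{alg:block} is at least that of the ideal process minus $O(J(K+K\ln r+L/\ln T))$.
\end{lem}

\begin{IEEEproof}
A message of $O(KM\ln T)$ bits needs $O(KMT^{0.1})$ signaling rounds. Since $K^2MT^{0.1}\leq T^{0.475}$ and $n\geq T^{0.49}$, it fits its allotment for large $T$. The allotments of a block total at most $n/4$ rounds. By Hoeffding's inequality, a block has fewer than $n/4$ signaling rounds with probability at most $e^{-n/72}$. Thus all messages are delivered, except with probability $2/(KT)$, and this exception costs at most two.

When all messages are delivered, the two processes have the same estimates, plans and test outcomes. Each word costs at most two units of reward, and a block has at most $2K+L/h$ words in expectation. The announcements cost at most $K\lceil\log_2r\rceil$ per block.
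\end{IEEEproof}

\subsubsection{Gain from the test}
Consider a block with score $Y$ and total reward vector $\theta$. For a team $C$, let $\Delta_C$ be its reward over the whole block under $A$ minus its reward under $B$. This depends on the rewards only through $\theta$. Define
\[
H(Y,\theta)=\frac1{36nr}\,\E\Big[\sum_C\Delta_C^2\Big],
\]
where the expectation is over the plan.

\begin{lem}\label{lem:test}
The expected reward of the ideal process in this block is at least $\ip{x(Y)}{\theta}+H(Y,\theta)-K/36$.
\end{lem}

\begin{IEEEproof}
If no team ever changed assignment, the expected reward would be $\ip{x(Y)}{\theta}$, because $\pi_t$, $A$ and $B$ all have mean $x(Y)$. We compute the effect of the changes.

Condition on $A$ and $B$, and fix a team $C$. Let $\alpha_t$ and $\beta_t$ be its rewards in round $t$ under $A$ and $B$, and put $\delta_t=\alpha_t-\beta_t$. If $\tau=s$ and $s$ is a test round, the team afterwards uses $A$ with probability
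\[
\frac12\cdot\frac{\alpha_s}r+\frac12\Big(1-\frac{\beta_s}r\Big)=\frac12+\frac{\delta_s}{2r}.
\]
Its expected reward in a later test round $t$ is then $(\alpha_t+\beta_t)/2+\delta_s\delta_t/(2r)$. For $s<t$, the probability that $\tau=s$ and that both rounds are test rounds is $1/(9n)$. The total effect on the team is therefore
\[
\frac1{18nr}\sum_{s<t}\delta_s\delta_t=\frac{\Delta_C^2-\sum_t\delta_t^2}{36nr}\geq\frac{\Delta_C^2}{36nr}-\frac r{36},
\]
since $|\delta_t|\leq r$. Summing over the $K/r$ teams proves the claim.
\end{IEEEproof}

\subsubsection{Total regret}
We measure the progress of learning by a Lipschitz function $\Phi:\mathbb R^\I\to\mathbb R$ with the following properties.
\begin{itemize}
\item[(a)] $\Phi$ is nondecreasing in each coordinate, and $\Phi(Y)\geq\ip{\pi}{Y}$ for all $Y$ and $\pi$.
\item[(b)] $\Phi(Y+\theta)-\Phi(Y)\leq\ip{x(Y)}{\theta}+H(Y,\theta)$ for all $Y$ and all $\theta\in[0,n]^\I$.
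\item[(c)] If $\xi$ is the estimation error of a block with score $Y$, then $\E[\Phi(Z+\xi)]\leq\Phi(Z)+M$ for every fixed $Z$ with $Z-Y\in[-n,2n]^\I$.
\end{itemize}
Property (b) says that the test pays for freezing the schedule.

\begin{thm}\label{thm:block}
Under (a)--(c) and the hypotheses of Lemma \ref{lem:signal}, Algorithm \ref{alg:block}, initialized as in Lemma \ref{lem:init}, satisfies
\[
\E[R(T)]=O\Big(\Phi(0)+Kn+\frac Tn\Big(M+K\ln r+\frac L{\ln T}\Big)+\sqrt{KMT}\Big).
\]
\end{thm}

\begin{IEEEproof}
Consider the ideal process. Let $W_j$ be its expected reward in block $j$, and let $\phi_j=\E[\Phi(Y_j)]$ for $j\leq J+2$. Take $U'$ with the law of $U_j$, independent of everything else, and put $Z=G_j+U'+\theta_j$.

Then $Z$ has the law of $Y_j+\theta_j$, and $Z+\hat\theta_j-\theta_j=G_{j+2}+U'$ has the law of $Y_{j+2}$. Moreover, $Z-Y_j=U'-U_j+\theta_j\in[-n,2n]^\I$. Applying (c) conditionally on $(G_j,U_j,U')$, and then (b) and Lemma \ref{lem:test}, gives
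\[
\phi_{j+2}\leq\E[\Phi(Y_j+\theta_j)]+M\leq\phi_j+W_j+2M.
\]
By (a), we have $\phi_1,\phi_2\leq\Phi(0)$. By (a) and \eqref{eq:est}, every assignment $\pi$ satisfies
\[
\phi_{J+1}+\phi_{J+2}\geq\ip{\pi}{\E[G_{J+1}+G_{J+2}]}-2Kn=\sum_{j=1}^J\ip{\pi}{\theta_j}-2Kn.
\]
Summing over $j$ shows that the ideal process has regret at most $2\Phi(0)+2Kn+2MJ$. Lemmas \ref{lem:signal} and \ref{lem:init}, together with $J\leq2T/n$, complete the proof.
\end{IEEEproof}

\section{User-Independent Setting}

In this setting each user forms its own team, so the tests need no announcements. If $K=M$, the users stay on the channels they own after initialization and incur no further regret. We therefore assume $K<M$.

\subsection{Algorithm}

Set $r=1$, $U_j=0$, $\Lambda=\ln(eM/K)$, $n=\lceil\sqrt{MT/(K\Lambda)}\rceil$ and $\eta=1/(36n)$. Since $1\leq\Lambda\leq M/K$, we have $\sqrt T\leq n\leq T$. Define
\begin{equation}\label{eq:phi}
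\Phi(Y)=\min_{v\in\mathbb R}\Big\{Kv+\frac1\eta\sum_{m=1}^M\ln\big(1+e^{\eta(Y(m)-v)}\big)\Big\}.
\end{equation}
Let $v(Y)$ be the minimizer and $\sigma(z)=e^z/(1+e^z)$. The vector $x(Y)$ has entries $x_m=\sigma(\eta(Y(m)-v(Y)))\in(0,1)$. The optimality condition for $v(Y)$ is $\sum_mx_m=K$.

User 1 maintains the scores and computes the plans by Algorithm \ref{alg:ind}. Its first two steps are systematic sampling \cite{madow}.

\begin{algorithm}[h]
\caption{Plan for user-independent rewards}\label{alg:ind}
\begin{algorithmic}[1]
\State Put $s_m=x_1+\dots+x_m$ and $s_0=0$. For $u\in[0,1)$, let $\pi^u(k)$ be the channel $m$ with $k-1+u\in[s_{m-1},s_m)$.
\State With independent uniform $u_t$ and $u$, set $\pi_t=\pi^{u_t}$ and $A=\pi^u$. Let $S$ be the set of channels used by $A$.
\State Put $c_m=1-x_m$ for $m\in S$ and $c_m=x_m$ for $m\notin S$. Let $D=\sum_{m\in S}c_m=\sum_{m\notin S}c_m$.
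\State Draw a partial matching between $S$ and $[M]\setminus S$ that contains each pair $(a,b)$ with probability $c_ac_b/D$.
\State Let $B(k)$ be the partner of $A(k)$ if it has one, and $B(k)=A(k)$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{Delivering the plan}

\begin{lem}\label{lem:indplan}
Algorithm \ref{alg:ind} produces a valid plan, and the hypotheses of Lemma \ref{lem:signal} hold with $L=O(M\ln T)$.
\end{lem}

\begin{IEEEproof}
The interval of channel $m$ has length $x_m<1$. Hence $\pi^u$ is injective and, for uniform $u$, uses $m$ with probability $x_m$. The matrix $(c_ac_b/D)$ has row sums $c_a\leq1$ and column sums $c_b\leq1$. By integrality of the bipartite matching polytope, it is a convex combination of partial matchings, so step 4 is possible. Given $S$, a channel $m\in S$ belongs to $B$ with probability $1-c_m=x_m$, and a channel $m\notin S$ belongs to $B$ with probability $c_m=x_m$. The sets $\{A(k),B(k)\}$ are disjoint by construction.

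Call channel $m$ \emph{relevant} to user $k$ if $[s_{m-1},s_m)$ meets $[k-1,k)$. There are at most $M+K$ relevant pairs, one for each interval in the common refinement of the two partitions of $[0,K)$. User 1 sends user $k$ the channels $A(1)$, $A(k)$ and $B(k)$. It also sends each relevant channel $m$ with the number of rounds in which $\pi_t(k)=m$. The $u_t$ are shared and $\pi^u(k)$ is nondecreasing in $u$, so these counts determine every $\pi_t(k)$.

After the block, user $k$ reports how many zeros it observed on each relevant channel in estimation rounds. From these reports user 1 computes $\hat\theta_j$ exactly. The messages of a block thus always consist of $O(M)$ integers between $0$ and $T$.
\end{IEEEproof}

\subsubsection{Properties of the potential}

\begin{lem}\label{lem:indphi}
The function \eqref{eq:phi} satisfies (a)--(c), and $\Phi(0)\leq36nK\Lambda$.
\end{lem}

\begin{IEEEproof}
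The function is nondecreasing, and adding a constant $c$ to all coordinates adds $Kc$ to it. It is therefore Lipschitz. The inequality $\ln(1+e^z)\geq\max(z,0)$ gives (a). The choice $v=\eta^{-1}\ln(M/K)$ gives $\Phi(0)\leq K\Lambda/\eta$.

For any vector $y$ and scalar $\mu$, using $v=v(Y)+\mu$ in the definition of $\Phi(Y+y)$ yields
\begin{equation}\label{eq:step}
\Phi(Y+y)-\Phi(Y)\leq K\mu+\frac1\eta\sum_m\ln\big(1-x_m+x_me^{\eta(y(m)-\mu)}\big).
\end{equation}

To prove (b), condition on $A$ and put $\mu=\sum_{a\in S}c_a\theta(a)/D\in[0,n]$. Write $\theta(a)-\theta(b)=(\theta(a)-\mu)-(\theta(b)-\mu)$. The cross terms in the following sum vanish by the choice of $\mu$, so
\[
\E\Big[\sum_C\Delta_C^2\,\Big|\,A\Big]=\sum_{a\in S,\,b\notin S}\frac{c_ac_b}D(\theta(a)-\theta(b))^2=\sum_mc_m(\theta(m)-\mu)^2.
\]
Applying \eqref{eq:mgf} to a multiple of a centered Bernoulli variable gives $\ln(1-x+xe^z)\leq xz+x(1-x)z^2$ for $|z|\leq1$. With \eqref{eq:step} and $\sum_mx_m=K$, this gives
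\[
\Phi(Y+\theta)-\Phi(Y)\leq\ip{x}{\theta}+\eta\sum_mx_m(1-x_m)(\theta(m)-\mu)^2.
\]
We have $x_m(1-x_m)\leq c_m$ for every $S$, and $\eta=1/(36n)$. Averaging over $A$ proves (b).

To prove (c), let $Z'$ be $Z$ with $n$ added to every coordinate. Then $x(Z')=x(Z)$ and $Z'-Y\in[0,3n]^\I$, which implies $v(Z')\geq v(Y)$. Since $\sigma(z+a)\leq e^a\sigma(z)$ for $a\geq0$, we get $x(Z)\leq e^{1/12}x(Y)$ coordinatewise. By \eqref{eq:mgf}, $\ln(1-x+xe^z)\leq xz+xz^2$ for all $z\leq1$. Using \eqref{eq:step} at $Z$ with $\mu=0$, and then \eqref{eq:est}, we obtain
\[
\E[\Phi(Z+\xi)]-\Phi(Z)\leq\eta\sum_mx_m(Z)\frac{3n}{x_m(Y)}\leq\frac{e^{1/12}}{12}M\leq M.
\]
\end{IEEEproof}

\subsubsection{Main Result}

\begin{thm}\label{thm:ind}
For user-independent rewards, $K\leq M$ and $T\geq M^8$, the block protocol with Algorithm \ref{alg:ind} satisfies
\[
\E[R(T)]=O\Big(\sqrt{KMT\ln(eM/K)}\Big).
\]
\end{thm}

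\begin{IEEEproof}
By Theorem \ref{thm:block} and Lemmas \ref{lem:indplan} and \ref{lem:indphi}, the regret is $O(nK\Lambda+MT/n+\sqrt{KMT})$. Substituting $n$ gives the result.
\end{IEEEproof}

\section{User-Dependent Setting}

We now turn to the setting of \cite{bv}. Improving an assignment may require all users to move together, so the users form a single team.

\subsection{Algorithm}

Set $r=K$ and
\[
\Gamma=M+K\ln K+\frac{K^2M}{\ln T},\qquad n=\Big\lceil\sqrt{\frac{\Gamma T}{K^2\ln M}}\Big\rceil,\qquad\eta=\frac1{18nK}.
\]
Since $M/\ln T\leq\Gamma/K^2\leq3M$, we have $T^{0.49}\leq\sqrt{T/\ln T}\leq n\leq T$ for large $T$. We use exponential weights over assignments:
\begin{equation}\label{eq:phi2}
\Phi(Y)=\frac1\eta\ln\sum_\pi e^{\eta\ip{\pi}{Y}},\qquad P_Y(\pi)=e^{\eta(\ip{\pi}{Y}-\Phi(Y))}.
\end{equation}
The vector $x(Y)$ is the mean of $P_Y$.

All users know $Y_j$, and user $k$ maintains row $k$ of $G_j$ from its own observations. To keep the messages short, Algorithm \ref{alg:dep} rounds $G_j$ to a randomly shifted grid, a device used in online learning in \cite{kv}. Step 2 is omitted for $j\leq2$, when $G_j=0$ is known to all.

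\begin{algorithm}[h]
\caption{Plan of block $j$ for user-dependent rewards}\label{alg:dep}
\begin{algorithmic}[1]
\State Draw a shared uniform $V_j\in[0,1)^\I$. User $k$ computes row $k$ of $I_j=\lfloor G_j/n-V_j\rfloor$.
\State Each user sends its row of $I_j-I_{j-2}$ to user 1, who sends the whole matrix to every user.
\State Every user sets $Y_j=n(I_j+V_j)$.
\State Using the shared randomness, draw $A$, $B$ and all $\pi_t$ independently from $P_{Y_j}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{Delivering the plan}

\begin{lem}\label{lem:depplan}
The error $U_j=Y_j-G_j$ is uniform on $(-n,0]^\I$ and independent of $G_j$. The hypotheses of Lemma \ref{lem:signal} hold with $L=O(K^2M)$.
\end{lem}

\begin{IEEEproof}
The vector $-U_j/n$ is the fractional part of $G_j/n-V_j$, which is uniform given $G_j$.

Encode each integer $z$ by a self-delimiting word of $O(\ln(2+|z|))$ bits. We have $|I_{j+2}(i)-I_j(i)|\leq|\hat\theta_j(i)|/n+2$, which has expectation at most $4$ by \eqref{eq:est}. Each of the $KM$ entries thus takes $O(1)$ bits in expectation, and it is sent at most $K$ times. By Markov's inequality, the probability that any entry in any block exceeds $T^4$ in absolute value is at most $4KMJ/T^4\leq1/(KT)$. Otherwise every message has $O(KM\ln T)$ bits.
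\end{IEEEproof}

\subsubsection{Correlation between users}
The users explore simultaneously, so their estimation errors are correlated. A direct bound on the variance would lose a factor of $K$. We avoid this loss using Alexandrov's inequality for permanents \cite{vanlint}, in the following form. Fix $M-2$ positive vectors in $\mathbb R^M$, and let $Q(u,v)$ be the permanent of the matrix whose rows are $u$, $v$ and these vectors. Then, for every positive $v$ and every real $u$,
\begin{equation}\label{eq:af}
Q(u,v)^2\geq Q(u,u)\,Q(v,v).
\end{equation}

\begin{lem}\label{lem:corr}
Let $x=x(Y)$ and $p(i,i')=P_Y(i\in\pi,\ i'\in\pi)$. Then
\[
\sum_{i,i'\in\I}\frac{p(i,i')^2}{x(i)x(i')}\leq KM+2K(K-1)\leq3KM.
\]
\end{lem}

\begin{IEEEproof}
If $i$ and $i'$ belong to the same user, the term is one when $i=i'$ and zero otherwise. These terms contribute $KM$. It remains to show that each ordered pair of users $k\neq l$ contributes at most two.

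Let $w_s(m)=e^{\eta Y(s,m)}$. Define $Q$ using the vectors $w_s$ for $s\neq k,l$, together with $M-K$ all-ones vectors. This is a symmetric bilinear form with nonnegative coefficients. Put $v=w_l$, and let $\mathbf e_a$ denote the unit vectors. The probability that $\pi(k)=a$ and $\pi(l)=b$ is proportional to $w_k(a)v(b)Q(\mathbf e_a,\mathbf e_b)$. Hence
\[
P_Y(\pi(l)=b\mid\pi(k)=a)=\frac{v(b)Q(\mathbf e_a,\mathbf e_b)}{Q(\mathbf e_a,v)}.
\]
Apply \eqref{eq:af} to $u=\mathbf e_a/Q(\mathbf e_a,v)+\mathbf e_b/Q(\mathbf e_b,v)$, for which $Q(u,v)=2$. Keeping only the cross terms of $Q(u,u)$ gives
\[
Q(\mathbf e_a,\mathbf e_b)\,Q(v,v)\leq2\,Q(\mathbf e_a,v)\,Q(\mathbf e_b,v),
\]
which is the analogue for permanents of Fenchel's inequality for mixed volumes. Consequently, for every $a$,
\[
P_Y(\pi(l)=b\mid\pi(k)=a)\leq2\nu(b),\qquad\text{where }\nu(b)=\frac{v(b)Q(\mathbf e_b,v)}{Q(v,v)}.
\]
The $\nu(b)$ sum to one. The contribution of $(k,l)$ is therefore
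\[
\sum_b\sum_aP_Y(\pi(k)=a\mid\pi(l)=b)\,P_Y(\pi(l)=b\mid\pi(k)=a)\leq\sum_b2\nu(b)=2.
\]
\end{IEEEproof}

\subsubsection{Properties of the potential}

\begin{lem}\label{lem:depphi}
The function $\Phi$ in \eqref{eq:phi2} satisfies (a)--(c), and $\Phi(0)\leq18nK^2\ln M$.
\end{lem}

\begin{IEEEproof}
The Lipschitz property and (a) are immediate. The bound on $\Phi(0)$ holds because there are at most $M^K$ assignments.

For (b), take $\pi\sim P_Y$ and apply \eqref{eq:mgf} to $X=\eta\ip{\pi-x(Y)}{\theta}\leq\eta Kn\leq1$. This gives
\[
\Phi(Y+\theta)-\Phi(Y)\leq\ip{x(Y)}{\theta}+\eta\operatorname{Var}\ip{\pi}{\theta}.
\]
Since $A$ and $B$ are independent with law $P_Y$, we have $\E[\ip{A-B}{\theta}^2]=2\operatorname{Var}\ip{\pi}{\theta}$. The last term above therefore equals $H(Y,\theta)$.

For (c), note that $\eta\ip{\pi}{\xi}\leq1$ for every $\pi$, by \eqref{eq:est}. Also $P_Z\leq e^{3\eta Kn}P_Y=e^{1/6}P_Y$. Applying \eqref{eq:mgf} under $P_Z$ and using $\E[\xi]=0$, we get
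\[
\E[\Phi(Z+\xi)]-\Phi(Z)\leq\eta e^{1/6}\sum_\pi P_Y(\pi)\,\E[\ip{\pi}{\xi}^2].
\]
For fixed $\pi$, the variable $-\ip{\pi}{\xi}$ is the centered sum, over the $n$ rounds, of the independent variables
\[
3\cdot\mathbf 1\{t\text{ is an estimation round}\}\sum_{i\in\pi\cap\pi_t}\frac{1-g_t(i)}{x(i)}.
\]
Each has second moment at most $3\sum_{i,i'\in\pi}p(i,i')/(x(i)x(i'))$. Averaging over $\pi\sim P_Y$ and applying Lemma \ref{lem:corr} gives
\[
\E[\Phi(Z+\xi)]-\Phi(Z)\leq\eta e^{1/6}\cdot3n\cdot3KM=\tfrac12e^{1/6}M\leq M.
\]
\end{IEEEproof}

\subsubsection{Main Result}

\begin{thm}\label{thm:dep}
For user-dependent rewards, $K\leq M$ and $T\geq M^8$, the block protocol with Algorithm \ref{alg:dep} satisfies
\[
\E[R(T)]=O\Bigg(K\sqrt{T\ln M\,\Big(M+K\ln K+\frac{K^2M}{\ln T}\Big)}\Bigg).
\]
In particular, the regret is $O(K\sqrt{MT\ln M}+K^2\sqrt{MT})$. If also $\ln T\geq K^2$, it is $O(K\sqrt{MT\ln M\ln(eK)})$.
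\end{thm}

\begin{IEEEproof}
By Theorem \ref{thm:block} and Lemmas \ref{lem:depplan} and \ref{lem:depphi}, the regret is
\[
O(nK^2\ln M+\Gamma T/n+\sqrt{KMT})=O(K\sqrt{\Gamma T\ln M}).
\]
The first special case follows from $\ln M\leq\ln T$ and $K\ln K\ln M\leq K^2M$. In the second, $\Gamma\leq2M+M\ln K$.
\end{IEEEproof}

\subsection{Unknown time horizon}\label{sec:unknown}

As in \cite{bv}, knowledge of $T$ can be removed by doubling. The users restart the algorithm on successive periods of lengths $2^sM^8$, $s=0,1,\dots$.

\begin{thm}
With these restarts, the bounds of Theorems \ref{thm:ind} and \ref{thm:dep} hold for all $T\geq M^8$ simultaneously.
\end{thm}

\begin{IEEEproof}
The regret is at most the sum of the regrets of the periods. The last period has nominal length at most $2T$, and its bound applies after padding with zero rewards. Each of the two bounds $f$ is increasing and satisfies $\frac43f(t)\leq f(2t)\leq\sqrt2f(t)$ for $t\geq2^8$. The sum is therefore $O(f(T))$.
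\end{IEEEproof}

\section{Lower Bound}

Lower bounds of the following order are standard for combinatorial semi-bandits \cite{abl}. The appendix gives a proof for the two action sets used here.

\begin{thm}\label{thm:lower}
Let $T\geq M$. For every algorithm, even a centralized one, there are user-dependent rewards with $\E[R(T)]\geq10^{-3}K\sqrt{MT}$. If $K\leq M/2$, there are also user-independent rewards with $\E[R(T)]\geq10^{-3}\sqrt{KMT}$.
\end{thm}

\begin{remk}
Theorem \ref{thm:dep} cannot hold without collision detection. Let $K\geq2$, give user 1 reward one on a channel $m$, and set all other rewards to zero. If only rewards are observed, user 2 sees nothing but zeros, so its behavior does not depend on $m$. For some $m$, it occupies that channel for at least $T/M$ rounds in expectation. The regret is then at least $T/M$.
\end{remk}

\begin{remk}
The restriction to oblivious adversaries is also needed. Without shared randomness, an adaptive adversary can force linear regret with two users and three channels \cite{blps}.
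\end{remk}

\section{Conclusions}

A win-stay, lose-shift test at one random time per block compensates for keeping a schedule fixed throughout the block. For user-independent rewards, this brings uncoordinated users within a factor $O(\sqrt{\ln(eM/K)})$ of the centralized rate. For user-dependent rewards, it gives the optimal order $\sqrt T$, and the centralized rate up to a factor $O(\ln M)$ when $\ln T\geq K^2$. It remains open whether the term $K^2M/\ln T$ in Theorem \ref{thm:dep} can be removed, and whether the rate of Theorem \ref{thm:ind} is attainable without collision detection. We have not treated users who enter or leave, nor computational efficiency: the list in Lemma \ref{lem:init} comes from a probabilistic argument, and Algorithm \ref{alg:dep} involves permanents.

\section{Appendix}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Let $d=|\I|$, so that $2K\leq d\leq KM$ in both cases. Put $q=K/(10d)\leq1/20$ and $\epsilon=\frac1{10}\sqrt{d/(KT)}\leq1/10$. Declare each coordinate of $\I$ \emph{good} independently with probability $q$. The rewards are independent Bernoulli variables, with mean $1/2+\epsilon$ on good coordinates and $1/2$ on the others.

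We first choose an assignment that depends only on the good set. In the user-independent case, keep all good channels if there are at most $K$ of them. By Markov's inequality, a given good channel is discarded with probability at most $qM/K=0.1$. In the user-dependent case, keep each good pair that shares neither its user nor its channel with another good pair. A given good pair is discarded with probability at most $2Mq=0.2$. In both cases the kept coordinates extend to an assignment, whose expected reward is at least $KT/2+0.8\,\epsilon qdT$.

Let $N_i\leq T$ be the number of rounds in which the algorithm plays coordinate $i$ without collision. Its expected reward is at most $KT/2+\epsilon q\sum_i\E[N_i\mid i\text{ good}]$. Put $n_i=\E[N_i\mid i\text{ not good}]$. Since $\sum_iN_i\leq KT$, we have $\sum_in_i\leq KT/(1-q)$.

Fix the status of all coordinates other than $i$. By the chain rule, the Kullback--Leibler divergence of the history when $i$ is not good from the history when $i$ is good equals the expectation of $N_i$ in the former case, multiplied by $-\frac12\ln(1-4\epsilon^2)\leq4\epsilon^2$. Pinsker's inequality, followed by Jensen's inequality over the other coordinates, gives
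\[
\E[N_i\mid i\text{ good}]\leq n_i+\epsilon T\sqrt{2n_i}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_i\E[N_i\mid i\text{ good}]\leq dT\Big(\frac K{d(1-q)}+\frac1{10}\sqrt{\frac2{1-q}}\Big)\leq0.7\,dT.
\]
The regret, averaged over the random rewards, is therefore at least $0.1\,\epsilon qdT=10^{-3}\sqrt{KdT}$. Some fixed reward sequence has at least this regret. Substituting $d=KM$ and $d=M$ gives the two claims.
\end{IEEEproof}

\end{document}
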